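# ON THE $L_p$ DEVIATIONS OF DENSITY FUNCTION ESTIMATES WHEN THE EXPONENT VARIES WITH THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Bickel and Rosenblatt found a double exponential limit for the maximum of the normalized deviation of a univariate kernel density estimate from its mean, and a normal limit for its integrated square. We find the limit laws of the $L_p[0,1]$ norm of this deviation when $p\in[1,\infty]$ depends on the sample size. If $b$ is the bandwidth, the $p$th power of the norm is asymptotically normal up to $p\sim\log(1/b)$, and stable of index $\lim 2\log(1/b)/p$ when this limit lies in $(0,2)$. The norm has the double exponential limit once $p/\log(1/b)\to\infty$. The weight function is of bounded variation and satisfies a moment condition and a condition on its autocorrelation at zero. The density is bounded, and is positive and continuous near $[0,1]$. With $\ell=\min\{p,\log(1/b)\}$, we require that $\ell^3=o(nb)$ and that the modulus of continuity of the density at $b$ be $o(1/\ell)$. The proof uses exact tail asymptotics for $L_p$ norms of high order of a stationary Gaussian process, which are also derived.

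*Key words and phrases.* Kernel estimate, maximal deviation, growing exponent, stable law, Pickands constant, Poissonization.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the line, and let
$$f_n(x)=\frac1{nb}\sum_{i=1}^n w\Big(\frac{x-X_i}{b}\Big)$$
be the estimate with weight function $w$ and bandwidth $b=b(n)$. Put $\lambda=\int w^2$ and
$$Y_n(x)=\Big(\frac{nb}{\lambda f(x)}\Big)^{1/2}\big(f_n(x)-Ef_n(x)\big),\qquad M=\Big(\frac1b\int_0^1|Y_n(x)|^p\,dx\Big)^{1/p},$$
with $M=\sup_{[0,1]}|Y_n|$ if $p=\infty$.

The main theorem of Bickel and Rosenblatt (1973, Theorem 3.1) gives a double exponential limit for $p=\infty$ and $b=n^{-\delta}$, $0<\delta<\frac12$. Their Theorem 4.1 gives a normal limit for $p=2$, by a different argument. We shall let $p=p_n$ be any sequence in $[1,\infty]$ and exhibit these two laws as the ends of one family. Write
$$L=\log(1/b),\qquad u=(2L)^{1/2},\qquad \ell=\min(p,L),\qquad \alpha_n=2L/p .$$
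The assumptions are as follows.

**A1.** The function $w$ is right continuous, integrable and of bounded variation, $\int w=1$, and $\int|z|^{3/2}|dw|(z)<\infty$.

**A2.** The function $r(t)=\lambda^{-1}\int w(t+s)w(s)\,ds$ satisfies $1-r(t)\sim c_w|t|^\kappa$ as $t\to0$, where $c_w>0$ and $1\le\kappa\le2$.

**A3.** The density $f$ is bounded, and is positive and continuous on an open interval containing $[-\varepsilon_0,1+\varepsilon_0]$ for some $\varepsilon_0>0$. Its modulus of continuity on $[-\varepsilon_0,1+\varepsilon_0]$ is denoted by $\omega$.

**A4.** As $n\to\infty$, we have $b\to0$, $\ell^3/(nb)\to0$ and $\ell\,\omega(b)\to0$.

The weight functions of Bickel and Rosenblatt, taken right continuous, satisfy A1 and A2 (see their Appendix B). If $w$ is absolutely continuous with $w'\in L_2$, then $\kappa=2$ and $c_w=\int w'^2/(2\lambda)$. If $w$ jumps at an end of its support, then $\kappa=1$ and $2\lambda c_w$ is the sum of the squared jumps. Their densities are Lipschitz, so that A4 holds for every sequence $p_n$ when $b=n^{-\delta}$, $0<\delta<1$.

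Some constants are needed. We write $|g|_{p,I}$ for the $L_p$ norm of a function on $I$, omitting $I$ if it is the line, and use the same notation for sequences. Let $G$ be the centered stationary Gaussian process with covariance $r$, and set
$$\mu_p=E|G(0)|^p,\qquad v_p=\int_{-\infty}^\infty \operatorname{Cov}\big(|G(0)|^p,|G(t)|^p\big)\,dt .$$
Let $W(s)=2^{1/2}B_\kappa(s)-|s|^\kappa$, where $B_\kappa$ is a two-sided fractional Brownian motion with variance $|s|^\kappa$. Define
$$H(\alpha)=E\,\frac{|e^W|_{1/\alpha}}{|e^W|_1}\quad(\alpha\ge0),\qquad d=d_n=u+\frac1u\log\frac{(c_wu^2)^{(1-\alpha_n)/\kappa}H(\alpha_n)}{(2\pi)^{1/2}u}. \tag{1.1}$$
In the two usual cases $H$ is explicit (Lemma B2):
$$H(\alpha)=\frac{\alpha^{2\alpha}}{\Gamma(1+\alpha)}\quad(\kappa=1),\qquad H(\alpha)=\frac{(\pi\alpha)^{\alpha/2}}{\pi^{1/2}}\quad(\kappa=2). \tag{1.2}$$
Finally, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$, and $\zeta_\alpha$ is a stable variable with Lévy measure $2\alpha y^{-\alpha-1}dy$ on $(0,\infty)$. The standard normal distribution function is $\Phi=1-\Psi$.

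**THEOREM.** *Assume A1–A4.*

(i) *If $\alpha_n\to\alpha\in[0,1)$, then*
$$u(M-d)\Rightarrow\log\big|(2/\Gamma_j)_{j\ge1}\big|_{1/\alpha}.$$
*For $\alpha=0$ the limit has distribution function $\exp(-2e^{-z})$.*

(ii) *If $\alpha_n\to\alpha\in[1,2)$, then*
$$d^{-p}(M^p-\operatorname{med}M^p)\Rightarrow\zeta_\alpha-\operatorname{med}\zeta_\alpha .$$
*For $\alpha>1$ the same holds with means in place of the two medians.*

(iii) *If $\alpha_n\to2$ and $p^{1/2}-L^{1/2}\to\infty$, then*
$$(2-\alpha_n)^{1/2}d^{-p}(M^p-EM^p)\Rightarrow N(0,4).$$

(iv) *If $p^{1/2}-L^{1/2}\to\rho\in[-\infty,\infty)$, then*
$$(b/v_p)^{1/2}(M^p-EM^p)\Rightarrow N\big(0,\Phi(-2\rho)\big).$$

Every sequence of exponents has a subsequence falling under one of the four cases. In the bandwidth range of Bickel and Rosenblatt the mean can also be made explicit.

**COROLLARY.** *Assume A1–A3, let $f$ be Lipschitz on $[-\varepsilon_0,1+\varepsilon_0]$, and let $b=n^{-\delta}$, $0<\delta<\frac12$. Then $EM^p$ may be replaced by $\mu_p/b$ in* (iii), *in* (iv), *and in* (ii) *for $\alpha>1$.*

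By Dieker and Yakir (2014, Theorem 1), $H(0)$ is the constant of Pickands (1969). For $p=\infty$, therefore, $d$ is the constant $B(1/b)$ of Theorem A1 of Bickel and Rosenblatt, and (i) contains their Theorem 3.1. For $p=2$, (iv) contains their Theorem 4.1 in the case of the weight $1/f$ on $[0,1]$.

Later work has, to our knowledge, kept $p$ fixed. For $p=\infty$, the strong approximations of Komlós, Major and Tusnády (1975) and Rio (1994) lead to the double exponential law when $(\log n)^3=o(nb)$. Konakov and Piterbarg (1984) studied rates, Giné, Koltchinskii and Sakhanenko (2004) weighted suprema, and Chernozhukov, Chetverikov and Kato (2014) direct Gaussian approximation of the supremum. For fixed finite $p$, normal limits are due to Hall (1984), Csörgő and Horváth (1988), Horváth (1991), Beirlant and Mason (1995), and Giné, Mason and Zaitsev (2003). The bandwidth condition in A4 reduces to $nb\to\infty$ for fixed finite $p$ and to the cubic logarithmic condition for $p=\infty$. The new range is that of finite exponents $p_n\to\infty$. We do not claim that A4 is necessary.

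For power sums and exponential sums of independent identically distributed variables, a passage from normal through stable to extreme value laws is known. See Schlather (2001), Bovier, Kurkova and Löwe (2002), Ben Arous, Bogachev and Molchanov (2005), Bogachev (2006) and Janssen (2010), and see Kabluchko (2011) for a critical window like that in (iv). These papers are the closest precedents and suggested the form of the theorem. Two further difficulties arise here. The contribution of a high peak of $Y_n$ depends on its whole shape, which is the origin of $H(\alpha)$. Also, $M^p$ can fluctuate on a scale smaller than its mean by a power of $b$, so that a uniform Gaussian approximation of $Y_n$ is too crude under A4.

In Section 2 we reduce $M^p$ to a sum over independent blocks of a Poisson sample, and approximate each block separately by a Gaussian process. Parts (i) and (ii) are proved in Section 3. Parts (iii) and (iv) are proved in Section 4, which also contains an application to testing. Appendix A treats the $L_p$ norms of Gaussian processes, and Appendix B contains two computations.

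## 2. Approximations

The letters $c,C$ denote positive constants not depending on $n$ or $p$, and $n$ is taken large. For a random variable, $\|\cdot\|_\nu$ is the $L_\nu$ norm and $X^\circ=X-EX$. We pass to subsequences freely and often use $\mu_\nu\sim2^{1/2}(\nu/e)^{\nu/2}$ as $\nu\to\infty$.

From now on $P$ refers to a sample whose size $N$ is Poisson with mean $n$, and $P_n=P(\cdot\mid N=n)$ to the original sample. Put $T=1/b$, $m=nb$, $k=\lambda^{-1/2}w$ and $k_a=k1_{[-a,a)}$. With $F$ the distribution function of $f$, define
$$\Pi(s)=m^{-1/2}\big(\#\{i:X_i\le bs\}-nF(bs)\big),\qquad \xi_a(t)=f(bt)^{-1/2}\int k_a(t-s)\,d\Pi(s).$$
Under $P_n$ we have $M=|\xi_\infty|_{p,[0,T]}$. A *cell* is a set $[i,i+1]\cap[0,T]$, where $i$ is an integer and $0\le i<T$.

We may assume that either $p\to\infty$ or $p$ is bounded. In the first case let $D=\lceil\ell\rceil$. In the second let $D\le L$ be integers tending to infinity so slowly that $D^{12}\{m^{-1/2}\log(mD)+\omega(b)\}\to0$. Set
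$$a=D^{16},\qquad K=D^{24},\qquad \eta=m^{-1/2}\{\ell+\log(mK)\}+\ell^{1/2}\{\omega(b)+a^{-1}\}.$$
Then A4 gives
$$\ell^{1/2}\eta\to0,\qquad\text{and}\qquad K^{1/2}\eta\to0\ \text{ if $p$ is bounded}. \tag{2.1}$$

The *blocks* are $I_j=(j-1)(K+2a)+[0,K]$ for $1\le j\le J=\lfloor T/(K+2a)\rfloor$. Note that $JK\sim T$. Their $a$-neighborhoods $I_j^+$ do not overlap. The rest of $[0,T]$, called $I_0$, consists of at most $CTD^{-8}$ cells. Put
$$R_j=|\xi_a|_{p,I_j}\quad(0\le j\le J),\qquad S=\sum_{j=1}^JR_j^p,\qquad N_j=T^{-1/2}\int_{I_j^+}d\Pi .$$
The pairs $(R_j,N_j)$, $1\le j\le J$, are independent under $P$, and $\|N_j\|_4\le CJ^{-1/2}$. Sums over $j$ run from $1$ to $J$.

We use the following moment form of the theorem of Komlós, Major and Tusnády (1975). For the Poisson case see Ethier and Kurtz (1986, Section 7.5).

**THEOREM (KMT).** *A unit Poisson process $\mathcal N$ and a Wiener process $B$ can be constructed together so that, for $\nu\ge1$ and $x\ge2$,*
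$$\big\|\sup_{y\le x}|\mathcal N(y)-y-B(y)|\big\|_\nu\le C(\nu+\log x).$$
*The empirical process of $n$ observations and a Brownian bridge $B^0$ can be constructed together so that the uniform distance between the former and $B^0\circ F$ has $L_\nu$ norm at most $Cn^{-1/2}(\nu+\log n)$.*

We also use the inequality of von Bahr and Esseen (1965): $E|\sum\Delta_i|^\gamma\le2\sum E|\Delta_i|^\gamma$ for independent centered $\Delta_i$ and $1\le\gamma\le2$.

For nonnegative random variables $R,R'$ and $\nu\ge p$, the mean value theorem and Hölder's inequality give
$$\|R'^p-R^p\|_{\nu/p}\le p\,\|R'-R\|_\nu\big(\|R\|_\nu+\|R'-R\|_\nu\big)^{p-1}. \tag{2.2}$$
If $g$ is one of the kernels $k_{a'}$ or a difference of two of them, integration by parts gives, for each of the integrators $Z$ used below,
$$\int g(t-s)\,dZ(s)=\int\{Z(t-y)-Z(i)\}\,dg(y). \tag{2.3}$$
By A1, $\int(1+|y|)^{3/2}|dk_{a'}|\le C$, and for $1\le a'\le a''\le\infty$ and $0\le\theta\le\frac32$,
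$$\int(1+|y|)^\theta\,|d(k_{a''}-k_{a'})|(y)\le Ca'^{\,\theta-3/2}. \tag{2.4}$$

Let $2\le\nu\le16\ell$, so that $\nu\le m$. By the inequalities of Doob and Bernstein, the oscillation of $\Pi$ on an interval of length $x\ge1$ has $L_\nu(P)$ norm at most $C\{(\nu x)^{1/2}+\nu m^{-1/2}\}\le C(\nu x)^{1/2}$. Thus (2.3) and (2.4) yield, on every cell,
$$\big\|\sup|\xi_{a''}-\xi_{a'}|\big\|_\nu\le C\nu^{1/2}/a'. \tag{2.5}$$

**PROPOSITION 2.1.** *Let $I$ be a block or a cell, with $a$-neighborhood $I^+$. Under $P$ one can construct a two-sided Wiener process $Z$ such that, with $G(t)=\int k(t-s)\,dZ(s)$ and $2\le\nu\le16\ell$,*
$$\big\|\sup|\xi_a-G|\big\|_\nu\le C\eta\ \text{ on each cell of }I,\qquad \Big\|\int_{I^+}d\Pi-\int_{I^+}f(bs)^{1/2}dZ(s)\Big\|_2\le C\eta .$$
*Moreover, on every cell and for every $a'\ge\ell$,*
$$E\sup|\xi_{a'}|^\nu\le C\nu\mu_\nu. \tag{2.6}$$

**PROOF.** Apply the KMT theorem on $I^+$ with the time scale $m\int f(bs)\,ds$. It gives a Wiener process $Z$ on $I^+$ such that the oscillation there of $\Pi-\int f(bs)^{1/2}dZ(s)$ has norm at most $Cm^{-1/2}\{\nu+\log(mK)\}$. Extend $Z$ independently to the line. This proves the second bound. By (2.3), it also allows us to replace $d\Pi$ by $f(bs)^{1/2}dZ$ in $\xi_a$ at a cost $C\eta$.

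Consider the cell starting at $i$. On $I^+$ we have $|f(bs)^{1/2}-f(bi)^{1/2}|\le C(1+|s-i|)\omega(b)$. Hence the oscillation of $\int\{f(bs)^{1/2}-f(bi)^{1/2}\}dZ(s)$ over the part of $I^+$ where $|s-i|\le1+|y|$ has norm at most $C\nu^{1/2}\omega(b)(1+|y|)^{3/2}$. By (2.3), replacing $f(bs)$ and then $f(bt)$ by $f(bi)$ costs $C\nu^{1/2}\omega(b)$. Replacing $k_a$ by $k$ costs $C\nu^{1/2}/a$, as in (2.5). This proves the first bound.

By (2.1) and (2.5) we now have $\|\sup|\xi_{a'}-G|\|_\nu\le C\nu^{-1/2}$, whereas $\|\sup|G|\|_\nu\ge c\nu^{1/2}$. So $E\sup|\xi_{a'}|^\nu\le(1+C/\nu)^\nu E\sup|G|^\nu$. Theorem A1 with $p=\infty$ and $K=1$ bounds the last expectation by $C\nu^{1/\kappa}\mu_\nu$. ∎

The next proposition is a form of a familiar conditioning argument; compare Beirlant and Mason (1995). For complex variables, $\operatorname{Cov}(X,Y)$ means $EXY-EX\,EY$.

**PROPOSITION 2.2.** (a) *On events determined by the observations in $[-\varepsilon_0,1+\varepsilon_0]$, $P_n\le CP$.*

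(b) *Let $\Xi_n$ be uniformly bounded functions of $R_1,\dots,R_J$ such that $\operatorname{Cov}(\Xi_n,e^{iy\sum N_j})\to0$ for every real $y$. Then $E_n\Xi_n-E\Xi_n\to0$.*

**PROOF.** By A3, the number $N'$ of observations outside the interval is Poisson with mean at least $cn$. The density of $P_n$ with respect to $P$ on the events in (a) is at most $\max_lP(N'=l)/P(N=n)\le C$.

For (b), Fourier inversion gives
$$E_n\Xi_n-E\Xi_n=\frac1{2\pi n^{1/2}P(N=n)}\int_{|y|\le\pi n^{1/2}}E\big[\Xi_n^\circ\, e^{iy(N-n)/n^{1/2}}\big]\,dy .$$
The factor in front is bounded. The integrand is the covariance in (b) times the characteristic function of the centered and scaled count outside $\bigcup bI_j^+$. The latter has modulus at most $e^{-cy^2}$ on the range of integration. Dominated convergence applies. ∎

**PROPOSITION 2.3.** (a) *The quantity $E_n|(M^p-E_nM^p)-(S-E_nS)|$ is $o((Tv_p)^{1/2})$ if $p\le L$, and is $o(d^p)$ if $L\le p\le2L$.*

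(b) *If $p\ge2L$ and $M'=|(R_0,\dots,R_J)|_p$, then under $P_n$*
$$M-M'=O_P(u/a),\qquad (R_0/d)^{2L}=o_P(1),\qquad (M'/d)^{2L}=O_P(L^{5/2}).$$

**PROOF.** Put $q=2\ell$ and $\Theta=(T\mu_q)^{1/q}$. Then
$$\Theta^p\le C(pTv_p)^{1/2}\quad(p\le L),\qquad \Theta^q\le Cq^{3/2}d^q\quad(p\ge L). \tag{2.7}$$
The first bound follows from Lemma B1. For the second, $q=u^2$ and $\Theta^q\le Cu^q$, while (1.1) with $\alpha_n\le2$ gives $(d/u)^q\ge cu^{-3}$.

Let $a^*=\varepsilon_0T$. Under $P_n$, $T^{-1/2}\Pi$ is a rescaled empirical process. Its supremum has $L_q$ norm at most $Cq^{1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. So (2.3) and (2.4) give
$$\big\|\sup_{[0,T]}|\xi_\infty-\xi_{a^*}|\big\|_{L_q(P_n)}\le Cq^{1/2}/T. \tag{2.8}$$
Proposition 2.2(a) applies to all the processes $\xi_{a'}$ with $a'\le a^*$.

(a) Here $\gamma=q/p\in[1,2]$ and $\Theta^p=(T\mu_q)^{1/\gamma}$. For $\ell\le a'\le a''$, (2.2), (2.5) and (2.6) give on each cell
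$$\Big\|\int(|\xi_{a''}|^p-|\xi_{a'}|^p)\Big\|_\gamma\le Cq^2\mu_q^{1/\gamma}/a'. \tag{2.9}$$

Let $I$ be a union of $n_I$ cells. Attach to each cell a variable $\Delta_i$ depending only on the increments of $\Pi$ within distance $a''$ of it. These variables split into at most $Ca''$ classes, each consisting of independent variables. The von Bahr–Esseen inequality within classes and Hölder's inequality across them give
$$\Big\|\sum\Delta_i^\circ\Big\|_\gamma\le Ca''^{1/2}n_I^{1/\gamma}\max\|\Delta_i\|_\gamma .$$
Apply this to (2.9) along the radii $a',2a',4a',\dots,a''$ and sum the geometric series. Apply it also to the cell integrals of $|\xi_\ell|^p$, using (2.6). We obtain
$$\Big\|\Big(\int_I(|\xi_{a''}|^p-|\xi_{a'}|^p)\Big)^\circ\Big\|_\gamma\le Cq^2a'^{-1/2}(n_I\mu_q)^{1/\gamma},\qquad \Big\|\Big(\int_I|\xi_\ell|^p\Big)^\circ\Big\|_\gamma\le Cq^2(n_I\mu_q)^{1/\gamma}.$$
Use the first bound with $I=[0,T]$, $a'=a$, $a''=a^*$. Use both with $I=I_0$, $a'=\ell$, $a''=a$. Together they give
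$$\Big\|\Big(\int_0^T|\xi_{a^*}|^p-S\Big)^\circ\Big\|_\gamma\le Cq^2D^{-4}\Theta^p .$$
The same variable satisfies this bound under $P_n$, by Proposition 2.2(a).

Finally, by (2.8), the bound (2.9) holds under $P_n$ for the pair $\xi_\infty,\xi_{a^*}$, with $T$ in the denominator. Summing over the cells,
$$E_n\Big|M^p-\int_0^T|\xi_{a^*}|^p\Big|\le Cq^2\mu_q^{1/\gamma}\le Cq^2T^{-1/2}\Theta^p.$$
Hence the quantity in (a) is at most $Cq^2D^{-4}\Theta^p$. Since $q^{7/2}D^{-4}\to0$, (2.7) proves (a).

(b) Now $p\ge q=2L$, so $T^{1/p}\le T^{1/q}=e^{1/2}$. By (2.5), summed over cells in the $q$th power, and by (2.8), $\sup_{[0,T]}|\xi_\infty-\xi_a|=O_P(u/a)$. Since $M'=|\xi_a|_{p,[0,T]}$, the first assertion follows. For a union of cells $I$, $|\xi_a|_{p,I}^q$ is at most the sum over its cells of $\sup|\xi_a|^q$. By (2.6) and (2.7) its expectation is at most $C(n_I/T)q^{5/2}d^q$. Take $I=I_0$ and $I=[0,T]$. ∎

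## 3. Large exponents and the maximum absolute deviation

In this section $p\ge L/4$. Put
$$A(x)=(c_wx^2)^{(1-x^2/p)/\kappa}H(x^2/p),\qquad V_j=u^2\log(R_j/d),\qquad \Lambda(z)=\sum P(V_j>z).$$
By Theorem A1, $H$ is positive and continuous. Hence, for $x,x'\in[u/11,5u]$,
$$A(x)/A(x')\le C\exp\{C|x-x'|u^{-1}\log u\},\qquad A(x)/A(x')\to1\ \text{ if }x-x'=O(1). \tag{3.1}$$

**LEMMA 3.1.** *Uniformly in $j\ge1$ and $x\in[u/10,4u]$,*
$$P(R_j>x)\sim2KA(x)\Psi(x). \tag{3.2}$$
*In particular $\max_jP(R_j>u/10)\to0$. With $\varepsilon_n=Cu^{-2}\log u$,*
$$\Lambda(z)\sim2e^{-z}\ \text{ if }z=o(u),\qquad \Lambda(z)\le Ce^{-z+\varepsilon_n|z|}\ \text{ if }de^{z/u^2}\in[u/10,4u]. \tag{3.3}$$
*If $\beta_n\to\beta\in(0,\infty)$ and $y\ge0$, then*
$$\begin{aligned}\limsup\sum E[e^{\beta_nV_j};V_j\le-y]&\le C_\beta e^{-(\beta-1)y/2}&&(\beta>1),\\ \limsup\sum E[e^{\beta_nV_j};V_j>y]&\le C_\beta e^{-(1-\beta)y/2}&&(\beta<1).\end{aligned} \tag{3.4}$$

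**PROOF.** Use Proposition 2.1 with $\nu=L$. The difference $R_j-|G|_{p,I_j}$ has $L_\nu$ norm at most $CK^{1/p+1/L}\eta=o(1/u)$. For fixed $\varepsilon>0$, its modulus therefore exceeds $\varepsilon/u$ with probability smaller than any power of $1/T$. The right side of (3.2) is at least $T^{-17}$, and a shift of $x$ by $\pm\varepsilon/u$ changes it by a factor between $e^{-5\varepsilon}$ and $e^{5\varepsilon}$. Thus Theorem A1 gives (3.2).

By (1.1) and (3.1), $TA(d)\Psi(d)\to1$. For $x=de^{z/u^2}$ in the stated range,
$$|x-d|\le C|z|/u,\qquad 0\le\tfrac12(x^2-d^2)-(d/u)^2z\le Cz^2/u^2 .$$
Since $(d/u)^2=1+O(u^{-2}\log u)$, (3.3) follows from (3.1) and (3.2).

In (3.4), the contribution of $u/10<R_j\le4u$ is bounded by summing (3.3) over unit intervals of $z$. Smaller values of $R_j$ are negligible because
$$J\{u/(10d)\}^\theta\le T\,9^{-L/2}\to0\qquad(\theta\ge L/2). \tag{3.5}$$
For larger values, (2.6) gives $ER_j^{4L}\le CK^{17}L\mu_{4L}$, and so
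$$\sum E[(R_j/d)^{2L};R_j>4u]\le(4ud)^{-2L}\sum ER_j^{4L}\le T^{1+o(1)}(2e)^{-2L}\to0.\qquad∎$$

**LEMMA 3.2.** *Let $\varphi_n$ be complex functions with $|\varphi_n|\le1$ such that*
$$\sum E|\varphi_n(R_j)-1|^2=O(1),\qquad \sum E\big[|\varphi_n(R_j)-1|^2;R_j\le u/10\big]\to0 .$$
*Then $E_n\prod\varphi_n(R_j)-E\prod\varphi_n(R_j)\to0$.*

**PROOF.** Fix $y$ and let $\chi_j=(e^{iyN_j})^\circ$, so that $\|\chi_j\|_4\le CJ^{-1/2}$. By independence, the covariance in Proposition 2.2(b) is a difference of two products whose factors have modulus at most one. It is therefore bounded by $\sum E|\varphi_n(R_j)-1||\chi_j|$. Split each term according as $R_j\le u/10$ or not, and apply the Cauchy–Schwarz inequality to each of the two sums. The first tends to zero because $\sum E|\chi_j|^2\le C$. The second tends to zero because
$$\sum E[|\chi_j|^2;R_j>u/10]\le C\max_jP(R_j>u/10)^{1/2}\to0.\qquad∎$$

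**PROOF OF (i).** Under $P$ the $V_j$ are independent, each exceeds a fixed level with uniformly small probability, and $\Lambda(z)\to2e^{-z}$. Their point process on $(-\infty,\infty]$ thus converges to the Poisson process with points $\log(2/\Gamma_j)$. Lemma 3.2, applied to Laplace functionals, gives the same convergence under $P_n$. Now
$$u^2\log(M'/d)=\log\big|(e^{V_0},e^{V_1},\dots,e^{V_J})\big|_{1/\alpha_n},$$
and $e^{V_0}=o_P(1)$ by Proposition 2.3(b).

Fix $\beta\in(1,1/\alpha)$. Among the remaining coordinates, those with $V_j\le-y$ have $\ell_{1/\alpha_n}$ norm at most their $\ell_\beta$ norm. By (3.4) and Proposition 2.2(a), this tends to zero in probability as $n\to\infty$ and then $y\to\infty$. The norm of the coordinates with $V_j>-y$ converges in law to the $\ell_{1/\alpha}$ norm of the finitely many $2/\Gamma_j$ exceeding $e^{-y}$. Letting $y\to\infty$ shows that $u^2\log(M'/d)$ has the limit in (i). Since $d\sim u$ and $M-M'=o_P(1/u)$, so has $u(M-d)$. For $\alpha=0$ the limit is $\log(2/\Gamma_1)$. ∎

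**PROOF OF (ii).** We first check that $M^p-S$ differs from a constant by $o_P(d^p)$. If $p\le2L$, this is Proposition 2.3(a). If $p>2L$, then $\alpha=1$ and $p\sim2L$. In that case Proposition 2.3(b) gives $R_0^p=o_P(d^p)$ and
$$|M^p-M'^p|\le p|M-M'|(M'+|M-M'|)^{p-1}=O_P(L^4/a)\,d^p=o_P(d^p).$$

Put $U_j=(R_j/d)^p=e^{V_j/\alpha_n}$. Under $P$ these variables are independent and uniformly negligible. By (3.3), and by (3.4) with $\beta=2/\alpha$,
$$\sum P(U_j>y)\to2y^{-\alpha}\quad(y>0),\qquad \lim_{\varepsilon\to0}\limsup_n\sum E[U_j^2;U_j\le\varepsilon]=0 .$$
These are the classical conditions (Gnedenko and Kolmogorov 1954, Section 25) for
$$Q_n=\sum\big(U_j-E[U_j;U_j\le1]\big)$$
to converge in law to a translate of $\zeta_\alpha$. By (3.3)–(3.5), Lemma 3.2 applies with $\varphi_n(R_j)=e^{i\theta U_j}$, so the convergence also holds under $P_n$. The limit has a continuous and strictly increasing distribution function, so the medians converge.

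If $\alpha>1$, take $\gamma\in(1,\alpha)$. By (3.4), both $\sum E[U_j^2;U_j\le1]$ and $\sum E[U_j^\gamma;U_j>1]$ are bounded. By the von Bahr–Esseen inequality, $Q_n$ is then bounded in $L_\gamma(P)$, and hence in $L_\gamma(P_n)$. So its means under $P_n$ converge as well. ∎

**REMARK 1.** Suppose $\alpha_n\to0$. By (1.1), the centering constant of the maximum may be used for $M$ if and only if $\alpha_n\log u\to0$, that is, $p/(L\log L)\to\infty$. The double exponential law therefore appears at smaller exponents than its usual centering does.

**REMARK 2.** In (i) one has $T^{1/p}\le e^{1/2}$. By the triangle inequality, $Ef_n$ may be replaced there by $f$ whenever $\sup_{[0,1]}|Ef_n-f|=o((nbL)^{-1/2})$.

## 4. Exponents with a normal limit

We prove (iii) and (iv), treating $p\ge L/4$ and $p\le L/4$ separately.

**PROOF FOR $p\ge L/4$.** We may assume $\alpha_n\to\alpha\in[2,8]$. With $U_j=(R_j/d)^p$ and $\bar U_j=\min(U_j,1)$, put
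$$\sigma^2=\sum E\bar U_j^2=\frac2{\alpha_n}\int_{-\infty}^0e^{2z/\alpha_n}\Lambda(z)\,dz. \tag{4.1}$$
By (3.5), the part of the integral with $de^{z/u^2}<u/10$ tends to zero. By (3.3) and Fatou's lemma, $\sigma\to\infty$. By (3.4), $\sum E(U_j-\bar U_j)=O(1)$. Moreover,
$$\sum(E\bar U_j)^2\le2\sum E[\bar U_j^2;R_j\le u/10]+2\sigma^2\max_jP(R_j>u/10)=o(\sigma^2).$$

The $\bar U_j$ are bounded, so Lindeberg's theorem gives $S^\circ/(\sigma d^p)\Rightarrow N(0,1)$ under $P$. This sequence is uniformly integrable, being the sum of one bounded in $L_2$ and one tending to zero in $L_1$. Lemma 3.2 with $\varphi_n(R_j)=e^{i\theta U_j/\sigma}$ transfers the convergence to $P_n$. Proposition 2.2(a) transfers the uniform integrability, so $ES$ may be replaced by $E_nS$. In view of Proposition 2.3(a), it remains to evaluate $\sigma$.

In case (iii), $\delta_n=2/\alpha_n-1$ satisfies $\delta_n\to0$ and $u\delta_n\to\infty$. Substitute $z=-y/\delta_n$ in (4.1). Since $\varepsilon_n=o(\delta_n)$, (3.3) and dominated convergence give
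$$\sigma^2\sim2/\delta_n\sim4/(2-\alpha_n).$$

In case (iv), (3.2) gives
$$\sigma^2d^{2p}\sim T\int_{u/10}^d4p\,x^{2p-1}\Psi(x)A(x)\,dx .$$
Write $x=x_0+y$ with $x_0=(2p)^{1/2}$. The function $2p\log x-x^2/2$ has its maximum at $x_0$. Its second derivative is at most $-1$, and tends to $-2$ uniformly for bounded $y$. With (3.1) and Stirling's formula, it follows that the integrand divided by $\mu_{2p}A(x_0)$ tends to $\pi^{-1/2}e^{-y^2}$ and is at most $Ce^{|y|-y^2/2}$. The limits of integration for $y$ tend to $-\infty$ and $-2^{1/2}\rho$. Hence
$$\sigma^2d^{2p}\sim T\mu_{2p}A(x_0)\Phi(-2\rho).$$
Finally, $E|G|_{p,[0,K]}^{2p}$ is asymptotic to $K\mu_{2p}A(x_0)$ by Theorem A1. By Lemma B1 it is also asymptotic to $Kv_p$, because $p=o(K)$ and $Kp2^{-p}\to0$. Thus $\sigma^2d^{2p}\sim Tv_p\Phi(-2\rho)$. ∎

**PROOF FOR $p\le L/4$.** We are in case (iv) with $\rho=-\infty$ and $\ell=p$. Let $\tilde R_j=|G|_{p,I_j}$, with $G$ from Proposition 2.1. Minkowski's integral inequality gives $\|R_j-\tilde R_j\|_{2p}\le CK^{1/p}\eta$. On the other hand, $\|\tilde R_j\|_{2p}\ge(K\mu_p)^{1/p}\ge cK^{1/p}p^{1/2}$. By (2.2), (2.1) and Lemma B1,
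$$\|R_j^p-\tilde R_j^p\|_2\le Cp^{1/2}\eta\,(Kv_p+K^2\mu_p^2)^{1/2}=o\big((Kv_p)^{1/2}\big). \tag{4.2}$$
The last step uses $K\mu_p^2=o(v_p)$ if $p\to\infty$, and $K^{1/2}\eta\to0$ if $p$ is bounded. Consequently $\operatorname{Var}S\sim Tv_p$.

The variable $\tilde R_j^p$ is an even function of $Z$, so it is uncorrelated with $\int_{I_j^+}f(bs)^{1/2}dZ$. By (4.2) and Proposition 2.1,
$$\operatorname{Cov}\Big(S,\sum N_j\Big)=J\cdot o\big((Kv_p)^{1/2}(K/T)^{1/2}\big)=o\big((Tv_p)^{1/2}\big).$$
By (2.6) and Lemma B1,
$$(Tv_p)^{-2}\sum ER_j^{4p}\le CK^3p^3\frac{\mu_{4p}}{T\mu_{2p}^2}\le CK^3p^34^p/T\to0 .$$
Also $\sum EN_j^4\to0$ and $\operatorname{Var}\sum N_j\le1$. Along subsequences, Lyapunov's theorem shows that $S^\circ/(Tv_p)^{1/2}$ and $\sum N_j$ converge jointly to independent normal variables, the first of them standard.

Proposition 2.2(b), applied to characteristic functions, gives the limit $N(0,1)$ under $P_n$. Second moments remain bounded by Proposition 2.2(a), so $E_nS$ may be used for centering. Proposition 2.3(a) completes the proof of the theorem. ∎

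**PROOF OF THE COROLLARY.** Here $p\le2L$. By the empirical form of the KMT theorem and (2.3), $Y_n(x)$ is within $Cm^{-1/2}\log n$ in $L_p(P_n)$ of a centered normal variable. The variance of that variable is
$$f(x)^{-1}\int k^2(z)f(x-bz)\,dz+O(b)=1+O(b),$$
uniformly on $[0,1]$. Apply (2.2) with $\nu=p$, integrate over $x$, and use $\Theta^p\ge T^{1/2}\mu_p$. This gives
$$|E_nM^p-T\mu_p|\le C(\log n)^2(m^{-1/2}+b)\,T\mu_p\le n^{-c}\Theta^p,$$
because $m/T=n^{1-2\delta}$. By (2.7), and since $\sigma\to\infty$ in the normal cases with $p\ge L$, the quantity $\Theta^p$ exceeds the norming constant by at most a power of $\log n$. ∎

**APPLICATION.** Bickel and Rosenblatt observed that their maximum test is inefficient against smooth alternatives. A test with a stable limit does better against such alternatives by a power of $b$, and still detects narrow bumps down to the threshold of the maximum test.

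Let $f_0$, $w$ and $b$ satisfy the conditions of the corollary, with $w$ of compact support. Fix $\alpha\in(1,2)$, take $p=2L/\alpha$, and compute $M$ as if $f=f_0$. The test which rejects when $M^p>\mu_p/b+t_0d^p$ has asymptotic level $P(\zeta_\alpha-E\zeta_\alpha>t_0)$. Put
$$\chi=1-(1+\log\alpha)/\alpha\in(0,\tfrac12).$$

**PROPOSITION 4.1.** *The power of this test tends to one along densities $g_n$ of either of the following forms.*

(a) *$g_n=f_0+m^{-1/2}b^{\chi'/2}h$, where $0<\chi'<\chi$ and $h$ is bounded, Lipschitz and not identically zero on $[0,1]$.*

(b) *$g_n(x)=f_0(x)+um^{-1/2}h((x-x_1)/b)$, where $0<x_1<1$, $h$ is bounded with compact support, and $\sup|w*h|>(\lambda f_0(x_1))^{1/2}$.*

*The power of the maximum test tends to its level in case* (a), *and also in case* (b) *if the strict inequality is reversed.*

**PROOF.** Let $\theta(t)$ be the mean under $g_n$ of $Y_n(bt)$, computed with $f_0$. Apply the empirical KMT theorem under $g_n$, and write the bridge as a Wiener process minus its linear part. The coupling error in $Y_n$ is $O_P(m^{-1/2}\log n)$, and the linear part contributes $O_P(T^{-1/2})$. As in Proposition 2.1 with $\nu=L$, replacing $g_n(bs)$ by $f_0(bt)$ costs $O_P(u(b+um^{-1/2}))$, uniformly over the cells. Since $\delta<\frac12$,
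$$\sup_{[0,T]}|Y_n(bt)-G(t)-\theta(t)|=O_P(T^{-1/2}).$$
The statements about the maximum test follow. Indeed, $\sup|\theta|=o(1/u)$ in (a). In the reversed case of (b), $\theta$ vanishes outside boundedly many cells and $\sup|\theta|\le(1-c)u$.

For the new test, note that $T\mu_p\asymp T^\chi u^p$, that $d^p=T^{o(1)}u^p$, and that $T^{1/p}$ is constant. An error $O_P(T^{-1/2})$ in a norm of size at least one changes its $p$th power by a factor $1+O_P(pT^{-1/2})$. As $\chi<\frac12$, it suffices to show for some $\varepsilon>0$ that
$$P\Big(\int_0^T|G+\theta|^p\ge T\mu_p+T^\varepsilon u^p\Big)\to1 .$$

The cell integrals of $|G+\theta|^p$ have a bounded range of dependence. On cells where $|\theta|\le1/u$, their moments of order $\alpha$ are at most $C\mu_{2L}\le Cu^{2L}/T$. By the von Bahr–Esseen inequality, the sum over such cells is within $O_P(u^p)$ of its mean.

In (a) all cells are of this kind, and $\int_0^T\theta^2\ge cT^{1-\chi'}$. For small $\theta$,
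$$E|G(0)+\theta|^p=e^{-\theta^2/2}E\big[|G(0)|^p\cosh\theta G(0)\big]\ge\mu_p(1+\theta^2/4).$$
The mean therefore exceeds $T\mu_p$ by at least $cT^{\chi-\chi'}u^p$.

In (b) the cells on which $\theta=0$ contribute $T\mu_p+O_P(u^p)$. Since $w*h$ is continuous, there is an interval of fixed length on which $|G+\theta|\ge(1+c)u$ with probability tending to one. That interval contributes at least $c(1+c)^pu^p$, which suffices. ∎

## Appendix A. On the $L_p$ norms of stationary Gaussian processes

Let $G$ be a continuous centered stationary Gaussian process of unit variance. Suppose its covariance satisfies $1-r(t)\sim c_w|t|^\kappa$ as $t\to0$, where $1\le\kappa\le2$, and
$$c\min(|t|^\kappa,1)\le1-|r(t)|\le1-r(t)\le C\min(|t|^\kappa,1). \tag{A.1}$$
Under A1 and A2 this holds, because $r$ is continuous, vanishes at infinity, and has $|r(t)|<1$ for $t\ne0$ by the Cauchy–Schwarz inequality. Define $A(x)$ as in Section 3.

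**THEOREM A1.** *The function $H$ is finite, positive and continuous on $[0,\infty)$. Fix $B\ge1$ and put $R=|G|_{p,[0,K]}$. As $x\to\infty$, uniformly for $x^2/B\le p\le\infty$ and $1\le K\le x^B$,*
$$ER^{x^2}\sim KA(x)\mu_{x^2}, \tag{A.2}$$
$$P(R>x)\sim2KA(x)\Psi(x). \tag{A.3}$$

We obtain the moments by a change of measure of the kind introduced by Siegmund and Yakir and used by Dieker and Yakir (2014). The tail then follows by a Tauberian argument.

**PROOF OF (A.2).** Put $\nu=x^2$, $\alpha=\nu/p$ and $\tau=(c_w\nu)^{-1/\kappa}$, so that $A(x)=\tau^{\alpha-1}H(\alpha)$. We argue along a sequence on which $\alpha\to\alpha_0\in[0,B]$. For $t\in[0,K]$ let $dP_t=\mu_\nu^{-1}|G(t)|^\nu dP$. Let
$$U(s)=|G(t+\tau s)/G(t)|^\nu$$
on the window $[-t/\tau,(K-t)/\tau]$, and let $U=0$ elsewhere. For each $t$,
$$R^\nu\Big/\int_0^K|G|^\nu=\tau^{\alpha-1}|U|_{1/\alpha}/|U|_1 .$$
Multiplying by $|G(t)|^\nu$ and integrating gives
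$$ER^\nu=\mu_\nu\tau^{\alpha-1}\int_0^KE_t\frac{|U|_{1/\alpha}}{|U|_1}\,dt. \tag{A.4}$$

Write $y=G(t)$ and $\hat G(s)=G(t+\tau s)-r(\tau s)y$. Under $P_t$, the process $\hat G$ keeps its law and is independent of $y$, while $y^2$ is chi-square with $\nu+1$ degrees of freedom. Thus $|y|/x\to1$ in probability, $P_t(|y|<x/2)\le e^{-c\nu}$, and each moment of $x/|y|$ is bounded for large $x$.

The covariance of $x\hat G$ converges to that of $2^{1/2}B_\kappa$, and its increments have variance at most $C|s-s'|^\kappa$. By Kolmogorov's criterion and Fernique's estimate, its Hölder constant of order $\frac14$ on any interval of length three has uniformly sub-Gaussian tails. Also $\nu(1-r(\tau s))\to|s|^\kappa$. Since $U(s)=|r(\tau s)+\hat G(s)/y|^\nu$, it follows that $U\Rightarrow e^W$ uniformly on compact sets, provided both ends of the window tend to infinity.

For the integers $i$ such that $[i,i+1]$ meets the window, put $U_i=\sup_{[i,i+1]}U$ and $\Delta_i=\min(|i|^\kappa,\nu)$. Let $g_i$ be the Hölder constant of order $\frac14$ of $s\mapsto\nu G(t+\tau s)/y$ on $[i-1,i+2]$. We claim that under $P_t$, uniformly in $t$ and for each fixed $l$,
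$$\|g_i\|_l\le C_l(1+|i|),\qquad P_t(U_i>e^{-c\Delta_i})\le Ce^{-c\Delta_i}. \tag{A.5}$$

For the first bound, the random part has just been treated. The subadditivity of $(1-r)^{1/2}$ bounds the other part:
$$\nu|r(\tau s)-r(\tau s')|\le C|s-s'|^{\kappa/2}(|s|+|s'|)^{\kappa/2}.$$
For the second we may take $|i|\ge2$. If $|y|\ge x/2$, then (A.1) and $|z|^\nu\le e^{\nu(|z|-1)}$ give
$$\log U_i\le-c_1\Delta_i+2\sup_{[i,i+1]}x|\hat G|$$
with $c_1>0$. The variable $x\hat G(i)$ has variance at most $C\Delta_i$, and the oscillation of $x\hat G$ on $[i,i+1]$ is uniformly sub-Gaussian. So the last term exceeds $c_1\Delta_i/2$ with probability at most $Ce^{-c\Delta_i}$. This proves (A.5).

Suppose the maximum of $U$, which is at least $U(0)=1$, is attained at $s^*\in[i,i+1]$. At points of the window within $(1+g_i)^{-4}$ of $s^*$ we have $U\ge(1-1/\nu)^\nu|U|_\infty$. Hence $|U|_1\ge c(1+g_i)^{-4}|U|_\infty$. Since also $U/|U|_\infty\le\min(1,U)$ and $\alpha\le B$,
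$$\frac{|U|_{1/\alpha}}{|U|_1}\le C\Big[\sum_i(1+g_i)^4\min(1,U_i)\Big]\Big[\sum_i\min(1,U_i)^{1/B}\Big]^B .$$
The indices $i$ are bounded by a power of $\nu$. By (A.5) and the inequalities of Minkowski and Cauchy–Schwarz, both brackets have bounded moments of every order. The ratio is therefore uniformly integrable, uniformly in $t$.

By (A.5) again, $\sum_{|i|\ge i_0}U_i^{1/B}$ tends to zero in probability as $x\to\infty$ and then $i_0\to\infty$. This sum controls the part of each of the two norms lying outside a compact set. On a compact interval the norm is jointly continuous in the function and in the exponent $1/\alpha\in[1/B,\infty]$. So the integrand in (A.4) is bounded, and it tends to $H(\alpha_0)$ whenever $t/K$ is fixed in $(0,1)$.

The average of the integrand over $t$ therefore tends to $H(\alpha_0)$, which is finite and clearly positive. As this holds along every sequence $\alpha\to\alpha_0$, the function $H$ is continuous. This proves (A.2). ∎

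**PROOF OF (A.3).** Fix a real $\theta$ and let $\nu=x^2+\theta x$. Then $A(\nu^{1/2})\sim A(x)$, so (A.2) and Stirling's formula give
$$ER^\nu\sim2^{1/2}KA(x)\,x^\nu e^{-x^2/2+\theta^2/4}.$$
Define
$$g(y)=\frac{e^{xy}P(R>xe^{y/x})}{2KA(x)\Psi(x)}.$$
The substitution $z=xe^{y/x}$ in $ER^\nu=\nu\int z^{\nu-1}P(R>z)\,dz$ shows that
$$\int e^{\theta y}g(y)\,dy\to\pi^{1/2}e^{\theta^2/4}=\int e^{\theta y-y^2}dy .$$
This holds for every $\theta$, so $g(y)\,dy$ converges weakly to $e^{-y^2}dy$. We must show that $g(0)\to1$.

Define $\psi$ by $P(R>z)=\Psi(\psi(z))$. The Gaussian isoperimetric inequality (Borell 1975) says that enlarging a set by $\varepsilon$ times the Cameron–Martin unit ball increases $\Phi^{-1}$ of its probability by at least $\varepsilon$. Functions in that ball are bounded by one, so their $L_p[0,K]$ norms are at most $K^{1/p}$. Hence
$$\psi(z')-\psi(z)\ge K^{-1/p}(z'-z)\qquad(z'>z).$$
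For $|z-x|\le2$, Markov's inequality and (A.2) give $P(R>z)\le x^Ce^{-z^2/2}$, so that $\psi(z)\ge x-3$. Moreover $(\log\Psi)'(z)\le-z$, and $K^{-1/p}=1-O(x^{-2}\log x)$. For $-1\le y<y'\le1$ and large $x$ it follows that
$$\log g(y')-\log g(y)\le(y'-y)\{x-(x-3)K^{-1/p}e^{-1/x}\}\le5(y'-y).$$
Thus $g(y)e^{-5y}$ is nonincreasing on $[-1,1]$, and $g(0)$ lies between its averages over $[0,\varepsilon]$ and $[-\varepsilon,0]$. Let $x\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix B. Miscellanea

**LEMMA B1.** *Under A1 and A2, for all $p\ge1$ and $K\ge1$,*
$$v_p\ge c\mu_{2p}/p\ge c'2^p\mu_p^2/p,\qquad 0\le Kv_p-\operatorname{Var}\int_0^K|G|^p\le Cp\,v_p .$$

**PROOF.** Expand $|x|^p-\mu_p$ in normalized Hermite polynomials. Only the even degrees $2j\ge2$ occur, with coefficients $c_j$, say. Then
$$\Sigma(t):=\operatorname{Cov}(|G(0)|^p,|G(t)|^p)=\sum c_j^2r(t)^{2j}.$$
Here $\sum c_j^2=\mu_{2p}-\mu_p^2\ge c\mu_{2p}$ and $\sum2jc_j^2=p^2\mu_{2p-2}\le p\mu_{2p}$. With Jensen's inequality for the lower bound, we get
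$$c\mu_{2p}|r(t)|^{Cp}\le\Sigma(t)\le\mu_{2p}r(t)^2 .$$
Integrating the lower bound over $|t|\le c/p$ gives the first inequality. Stirling's formula gives the second.

The difference in the last assertion equals $\int\min(|t|,K)\Sigma(t)\,dt$. By A1, both $|k(t)|$ and $|r(t)|$ are at most $C(1+|t|)^{-3/2}$. The integral is therefore at most $C\mu_{2p}\le Cpv_p$. ∎

**LEMMA B2.** *For $\alpha>0$,*
$$H(\alpha)=\alpha E\Big(\int_0^\infty e^{W(s)/\alpha}ds\Big)^{\alpha-1}.$$
*The formulas* (1.2) *hold for all $\alpha\ge0$.*

**PROOF.** Let $W_t=W(t+\cdot)-W(t)$ and $Q(W)=(\int_0^\infty e^{W/\alpha})^{\alpha-1}$. Differentiating $(\int_t^\infty e^{W/\alpha})^\alpha$ in $t$ gives the first of the identities
$$|e^W|_{1/\alpha}=\alpha\int e^{W(t)}Q(W_t)\,dt,\qquad \frac1{|e^W|_1}=\frac{e^{W_t(-t)}}{|e^{W_t}|_1},$$
and the second is immediate. Under $e^{W(t)}dP$ the process $W_t$ has the law of $W$ (Dieker and Yakir 2014, Lemma 1). Hence
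$$H(\alpha)=\alpha\int E\big[Q(W)e^{W(-t)}/|e^W|_1\big]\,dt=\alpha EQ(W).$$

Let $\kappa=1$. Dufresne (1990) showed that $\int_0^\infty e^{2(B_1(s)-\alpha s)}ds$ is distributed as $1/(2\gamma_\alpha)$, where $\gamma_\alpha$ is a standard gamma variable of shape $\alpha$. By scaling, $\int_0^\infty e^{W/\alpha}$ is distributed as $\alpha^2/\gamma_\alpha$. So $H(\alpha)=\alpha^{2\alpha-1}E\gamma_\alpha^{1-\alpha}=\alpha^{2\alpha}/\Gamma(1+\alpha)$.

Let $\kappa=2$. Then $e^{W(s)}$ is a random multiple of a random translate of $e^{-s^2}$. The ratio in (1.1) is therefore the constant $(\pi\alpha)^{\alpha/2}\pi^{-1/2}$. In both cases the value at $\alpha=0$ follows by continuity. ∎

## References

[1] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[2] Beirlant, J. and Mason, D. M. (1995). On the asymptotic normality of $L_p$-norms of empirical functionals. *Math. Methods Statist.* **4** 1–19.

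[3] Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132** 579–612.

[4] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[5] Bogachev, L. (2006). Limit laws for norms of IID samples with Weibull tails. *J. Theoret. Probab.* **19** 849–873.

[6] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[7] Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* **30** 605–651.

[8] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

[9] Csörgő, M. and Horváth, L. (1988). Central limit theorems for $L_p$-norms of density estimators. *Probab. Theory Related Fields* **80** 269–291.

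[10] Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* **20** 1600–1619.

[11] Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* 39–79.

[12] Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley, New York.

[13] Giné, E., Koltchinskii, V. and Sakhanenko, L. (2004). Kernel density estimators: convergence in distribution for weighted sup-norms. *Probab. Theory Related Fields* **130** 167–198.

[14] Giné, E., Mason, D. M. and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. *Ann. Probab.* **31** 719–768.

[15] Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley, Cambridge, Mass.

[16] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

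[17] Horváth, L. (1991). On $L_p$-norms of multivariate density estimators. *Ann. Statist.* **19** 1933–1949.

[18] Janssen, A. (2010). Limit laws for power sums and norms of i.i.d. samples. *Probab. Theory Related Fields* **146** 515–533.

[19] Kabluchko, Z. (2011). Functional limit theorems for sums of independent geometric Lévy processes. *Bernoulli* **17** 942–968.

[20] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[21] Konakov, V. D. and Piterbarg, V. I. (1984). On the convergence rate of maximal deviation distribution for kernel regression estimates. *J. Multivariate Anal.* **15** 279–294.

[22] Pickands, J. III (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[23] Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

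[24] Schlather, M. (2001). Limit distributions of norms of vectors of positive i.i.d. random variables. *Ann. Probab.* **29** 862–881.
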